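# Unbiased real-time error propagation in neuronal networks with fading memory

Claude

*Autonomous unpublished manuscript*

## Abstract

The neuronal least-action principle yields a local plasticity rule that descends the output cost at every moment. The guarantee requires prospective firing to cancel membrane integration exactly, which leaves the network without memory beyond its input filter. We extend it to smooth rate networks with recurrent connections, unmatched time constants and delays, provided their linear response fades exponentially. Neurons retain their state at a few random times, and errors travel between these *tags* through symmetric feedback weights. The only global signals are random clocks.

For weak nudging, the expected weight change is the exact temporal gradient at every moment. We prove a sharp variance bound whose ratio to the squared worst-case gradient does not depend on network size. In layered networks, one tag and one error variable per neuron suffice for the exact mean. For feedforward networks and recurrent networks of absolute loop gain below one, errors may also travel slowly between tags. With frequent tags, rare resets and a calibrated feedback gain, continuously plastic weights then follow the gradient flow to within $O(\sqrt\eta)$, in probability, over times of order $1/\eta$, where $\eta$ is the learning rate.

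## Introduction

Kierkegaard observed that life is understood backwards but has to be lived forwards. A synapse has the same problem. Its contribution to an error is found by tracing causes back in time, while the circuit that should do the tracing can only run forwards.

The neuronal least-action (NLA) principle of Senn *et al.* (2024) avoids this conflict. Neurons fire prospectively and thereby undo the filtering of their targets, so that signals and errors cross the network without lag. The main theorem of that work, real-time Dendritic Error Propagation (rt-DeEP), shows that a local rule descends a Lagrangian for every nudging strength, and the output cost for weak nudging. The price is that the output is an instantaneous function of the filtered input. The authors leave longer temporal processing open.

The closest subsequent work is Generalized Latent Equilibrium (GLE; Ellenberger *et al.*, 2024, building on Haider *et al.*, 2021). It admits unmatched time constants and replaces the discounted future error by a look-ahead, which preserves the phase of each frequency but distorts its gain. Variational Latent Equilibrium (Brandt *et al.*, 2026) reduces this distortion by learning the feedback weights. Both approximate the gradient. Zucchet *et al.* (2025) prove asymptotically exact tracking for matched time constants and treat a mismatch to first order, and Fayyazi *et al.* (2024) compensate delays by learned prediction.

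Exact temporal gradients have other costs. Real-time recurrent learning stores $O(N^3)$ nonlocal sensitivities for $N$ neurons (Williams & Zipser, 1989). Echo learning needs reversible, self-adjoint dynamics and a reversed replay of the input (Dauphin & Pourcel, 2026). Perturbation rules are local and correct on average, but their noise grows with the number of perturbed neurons (Werfel *et al.*, 2005).

Here we show that rt-DeEP holds in expectation for networks with fading memory, if each neuron remembers a few randomly chosen moments of its own past. We first introduce the networks and a Lagrangian on these moments, and state the extended theorem. We then reduce the storage to one tag per neuron in layered networks. Finally, for loop gain below one, we treat slow feedback together with ongoing plasticity. The proofs are in the Methods.

## Results

### Networks with fading memory

We consider network neurons $i\in\mathcal N$ with voltages $u_i$ and rates $\bar r_i=\rho(u_i)$, together with input neurons whose filtered rates $\bar r_j$ are prescribed. Each synapse has a fast and a slow component,

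$$u_i(t)=\sum_j W_{ij}\,x_{ij}(t),\qquad x_{ij}(t)=\alpha_{ij}\bar r_j(t)+\int_0^\infty h_{ij}(s)\,\bar r_j(t-s)\,ds. \tag{1}$$

Absent synapses have $\alpha_{ij}=0$ and $h_{ij}=0$. The NLA network is the case $\alpha_{ij}=1$, $h_{ij}=0$ on all existing synapses. If neuron $j$ looks ahead by $\tau_j'$ and neuron $i$ integrates with time constant $\tau_i$, then $\alpha_{ij}=\tau'_j/\tau_i$ and $h_{ij}(s)=(1-\alpha_{ij})e^{-s/\tau_i}/\tau_i$. GLE neurons have kernels of the same form. A leaky neuron behind an axonal delay has $\alpha_{ij}=0$ and a shifted exponential kernel.

The target error is $e_o^*=u_o^*-u_o$ for output neurons $o\in\mathcal O$ and zero elsewhere. The cost is $C(t)=\frac12|e^*(t)|^2$. Its gradient $dC(t)/dW$ refers to a change of $W$ over the entire past, and so includes all effects of memory.

Throughout, inputs and targets are bounded Borel functions on $\mathbb R$, and may jump. The kernels $h_{ij}$ are bounded and integrable. The transfer function is $C^2$, with $|\rho'|\le1$ and $\rho''$ bounded. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $X^2=\sup_{i,t}\sum_jx_{ij}(t)^2$.

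To describe the linear response, define the following matrices on $\mathcal N$:

$$A=(W_{ij}\alpha_{ij}),\qquad H(s)=(W_{ij}h_{ij}(s)),\qquad D(t)=\operatorname{diag}\rho'(u(t)),$$

$$R(t)=(I-AD(t))^{-1},\qquad K(t,s)=H(t-s)D(s)R(s).$$

Let $G=K+K*K+\cdots$, where $(K*K')(t,s)=\int_s^tK(t,s')K'(s',s)\,ds'$. A bounded solution of Eq. 1 has **fading memory**, with gain $c$ and memory time $\theta$, if $R$ exists and is bounded, and

$$\|G(t,s)\|\le g(t-s),\qquad g(a)=\frac c\theta\,e^{-a/\theta}. \tag{2}$$

This is exponential stability of the linear response. It holds for every feedforward network with exponentially decaying kernels. It also holds if $\|A\|\le b_0$ and $\|H(s)\|\le b_1e^{-s/\tau}/\tau$ with $b_0+b_1<1$. In that case summing the series gives $c=b_1/(1-b_0-b_1)$ and $\theta=(1+c)\tau$.

**Memory can reverse the existing rules.** Take the linear chain $u_1=wx$, $u_2+\dot u_2=u_1$, with input $x=1+\cos t-\sin t$. Choose the target so that, at the current $w$, the error of neuron 2 is $e^*=3-4\cos t+4\sin t$. Since $\partial u_2/\partial w=1+\cos t$, the time-averaged descent direction is $\langle e^*(1+\cos t)\rangle=1$. Instantaneous error propagation gives $\langle e^*x\rangle=-1$. The GLE look-ahead gives $\langle(e^*+\dot e^*)x\rangle=-1$. Both increase the mean cost, and no positive rescaling of the feedback weight repairs this.

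### Tags and the Lagrangian of remembered voltages

Divide the network into *assemblies* such that $\alpha_{ij}=0$ between different assemblies. The whole network is always an admissible assembly. If there are no fast connections, each neuron can be its own assembly.

Each assembly has an independent Poisson clock of rate $\lambda$. When it ticks at time $s$, each of its neurons sets a *tag*: the neuron retains $u_i(s)$ and the age of the tag, and its incoming synapses retain $x_{ij}(s)$. A further independent Poisson clock of rate $\mu$ erases all tags in the network. A neuron therefore holds $m=\lambda/\mu$ tags on average. All expectations below are over the clocks only.

Let $T_i=T_i(t)$ consist of the times of the surviving tags of neuron $i$ and the present time $t$. A postsynaptic and a presynaptic tag interact through their time difference,

$$\kappa_{ij}(s)=\begin{cases}\lambda^{-1}e^{\mu s}h_{ij}(s),&s>0,\\ \alpha_{ij},&s=0,\\ 0,&s<0.\end{cases} \tag{3}$$

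For each $s\in T_i$ we introduce an error-corrected voltage $v_i(s)$. The corrected synaptic traces and the somato-dendritic mismatch errors are

$$\hat x_{ij}(s)=x_{ij}(s)+\sum_{s'\in T_j}\kappa_{ij}(s-s')\big[\rho(v_j(s'))-\rho(u_j(s'))\big],\qquad \bar e_i(s)=v_i(s)-\sum_jW_{ij}\hat x_{ij}(s).$$

For input synapses, $\hat x_{ij}=x_{ij}$. The free voltages $u$ continue to obey Eq. 1. With nudging strength $\beta$, the Lagrangian and the plasticity rule are

$$L=\frac12\sum_i\sum_{s\in T_i}\bar e_i(s)^2+\frac\beta2\sum_{o\in\mathcal O}\big(u_o^*(t)-v_o(t)\big)^2,\qquad \dot W_{ij}=\eta\sum_{s\in T_i}\bar e_i(s)\,\hat x_{ij}(s). \tag{4}$$

As in Senn *et al.* (2024), we first evaluate the rule at fixed weights and take the stationarity condition $\partial L/\partial v=0$ to hold without lag. For weak nudging, the scaled errors $\bar e/\beta$ will be seen to approach the solution of a linear circuit,

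$$z_j(s)=e_j^*(t)\mathbf 1_{s=t}+\rho'(u_j(s))\sum_i\sum_{s'\in T_i}W_{ij}\,\kappa_{ij}(s'-s)\,z_i(s'). \tag{5}$$

The corresponding update is

$$\Gamma_{ij}(t)=\sum_{s\in T_i}z_i(s)\,x_{ij}(s). \tag{6}$$

This circuit can also be run directly, with no limit to take. Each term involves one connection and the two neurons it joins, and nothing depends on the future.

### Local plasticity descends the temporal cost in real time

**Theorem 1 (real-time Tagged Error Propagation, rt-TEP).** *Consider a network with fading memory (Eq. 2), and clock rates with $\lambda\theta(2-\mu\theta)>c^2$. At every time $t$ the following hold.*

*(i) For any $\beta\ge0$, along any branch of stationary points of $L$ that is differentiable in $W$, the rule in Eq. 4 satisfies $\dot W=-\eta\,dL/dW$, with the recorded values $u$ and $x$ held fixed. With clamped outputs ($\beta=\infty$), the same holds for the mismatch energy.*

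*(ii) For small $\beta$ there is a unique such branch near $v=u$. On it, $\dot W/(\eta\beta)\to\Gamma(t)$ almost surely as $\beta\to0$, and*

$$\mathbb E\,\Gamma(t)=-\frac{dC(t)}{dW}. \tag{7}$$

*(iii) With $y_0=R(t)^{\mathsf T}e^*(t)$,*

$$\mathbb E\,\Big|\Gamma(t)+\frac{dC(t)}{dW}\Big|^2\le X^2|y_0|^2\,\frac{c^2\big[\lambda\mu\theta^2+(1+c)^2\big]}{\lambda\theta(2-\mu\theta)-c^2}. \tag{8}$$

*For every $c,\theta>0$ there is a network for which Eq. 8 is an equality, and for which the second moment of $\Gamma(t)$ is infinite whenever the condition on the clock rates fails.*

The theorem contains rt-DeEP for networks satisfying our regularity assumptions. If $h=0$, the past tags decouple and carry no error, and Eq. 4 becomes the original Lagrangian and rule. Moreover $c=0$, so the variance vanishes and Eq. 7 holds without the expectation. Part (i) follows from the original argument; the new content is in (ii) and (iii).

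The gradient itself has norm at most $S=(1+c)X|y_0|$ (Methods). For $m\ge4(1+c)^2$, choose $\lambda\theta=(1+c)\sqrt m$ and $\mu\theta=(1+c)/\sqrt m$. The denominator in Eq. 8 is then at least $(1+c)\sqrt m$, and

$$\mathbb E\,\Big|\Gamma(t)+\frac{dC(t)}{dW}\Big|^2\le\frac{2c}{\sqrt m}\,S^2.$$

The number of tags needed for a given noise level relative to $S$ thus depends only on the gain. It does not depend on the number of neurons, the memory time, or how fast the inputs change.

### One tag per neuron suffices in a hierarchy

Equation 5 needs a separate error for each tag. In a layered network we can return to one error per neuron, as in NLA and GLE, by setting the tags in order.

Let the layers be $1,\dots,n$, each driven only by the preceding one, with the inputs as layer $0$ and the outputs in layer $n$. A *front* $F\in\{0,\dots,n-1\}$ moves cyclically. At each tick of a Poisson clock of rate $\lambda$ it takes an independent number $J\ge1$ of unit steps modulo $n$, with $\mathbb P(J>k)=p^k$. We take the front to be stationary.

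A step onto $l\ge1$ makes layer $l$ hold a copy of its voltages and incoming traces. A step onto $0$ releases all layers, whose copies then track the present. Let $a_l$ be the age of the copy in layer $l$, so that $a_l=0$ for $l>F$.

For a synapse from $j$ in layer $l\ge1$ to $i$ in layer $l+1$, put $s=a_l-a_{l+1}$ and define the feedback gain

$$k_{ij}=\begin{cases}\alpha_{ij},&F<l,\\ n\,h_{ij}(s)e^{\lambda s}/\lambda,&F=l,\\ \alpha_{ij}/p,&F>l,\ s=0,\\ h_{ij}(s)e^{\lambda s}/((1-p)\lambda),&F>l,\ s>0.\end{cases} \tag{9}$$

Set $z=e^*(t)$ in layer $n$. For a neuron $j$ in layer $l$, the error (if $l<n$) and the update are

$$z_j=\rho'(u_j(t-a_l))\sum_iW_{ij}k_{ij}z_i,\qquad \Gamma^{(l)}_{jj'}=\nu_l\,z_j\,x_{jj'}(t-a_l), \tag{10}$$

where $\nu_l=n/l$ if $F<l$, and $\nu_l=1$ otherwise. We denote by $W_l$ the weights into layer $l$, and by $A_l$, $H_l$ the blocks of $A$, $H$ leading from layer $l$ to layer $l+1$.

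**Theorem 2 (single-tag error propagation).** *In a layered network, suppose that*

$$\|A_l\|\le b_0,\qquad \lambda^{-1}\int_0^\infty\|H_l(s)\|^2e^{\lambda s}\,ds\le b_1^2\qquad(1\le l<n),$$

*with $b_1>0$, and let $p=b_0/(b_0+b_1)$. Then for every time $t$ and every layer $l$,*

$$\mathbb E\,\Gamma^{(l)}(t)=-\frac{dC(t)}{dW_l},\qquad \mathbb E\,|\Gamma^{(l)}(t)|^2\le n\,\Big[(b_0+b_1)^{n-l}X\,|e^*(t)|\Big]^2.$$

By Cauchy–Schwarz, $\int\|H_l\|\le b_1$, so the bracket also bounds the true gradient. Relative to this bound, sampling costs a factor $n$ in the second moment, whatever the widths of the layers.

### Slow feedback and ongoing plasticity

So far errors have travelled instantaneously. But the content of a tag does not change, so an error that arrives late still meets the voltage and trace to which it belongs. We only have to compensate for errors that are lost to a reset while in transit.

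Let the feedback between tags at connection $ij$ pass through a filter $\phi_{ij}$, a probability measure on $[0,\infty)$. We give it the gain

$$\gamma_{ij}=\Big(\int e^{-\mu q}\,\phi_{ij}(dq)\Big)^{-1}.$$

This is $1+\mu\tau$ for a leaky membrane and $e^{\mu d}$ for a pure delay $d$. Writing $z_j(s;t)$ for the error attached at time $t$ to $s\in T_j(t)$, we replace Eq. 5 by

$$\begin{aligned}z_j(s;t)={}&e^*_j(t)\mathbf 1_{s=t}+\rho'(u_j(s))\sum_iW_{ij}(t)\Big[\alpha_{ij}z_i(s;t)\\ &+\gamma_{ij}\int_{[0,t-s)}\phi_{ij}(dq)\sum_{s'\in T_i(t-q),\ s'>s}\kappa_{ij}(s'-s)\,z_i(s';t-q)\Big].\end{aligned} \tag{11}$$

Only the fast component of a connection still requires fast feedback. If $\alpha=0$, no transmission in either direction has to be instantaneous.

We also let the weights change while the network runs. They equal $W_0$ for $t\le0$, enter Eq. 1 as $W(t)$, and follow $\dot W=\eta\Gamma$ for $t>0$, with $\Gamma$ from Eqs 6 and 11. We compare them with the exact gradient flow

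$$\dot W^\circ(t)=-\eta\,\nabla C(t;W^\circ(t)),\qquad W^\circ(0)=W_0,$$

where $C(t;W)$ is the cost of the network with constant weights $W$.

**Theorem 3 (real-time learning with slow feedback).** *Let the kernels $h_{ij}$ decay exponentially, and let each $\phi_{ij}$ have a finite exponential moment. Let $\mathcal W=\{W:|W_{ij}|\le w_{ij}\}$, with $w_{ij}>0$, be a box for which the matrix*

$$M_{ij}=w_{ij}\big(|\alpha_{ij}|+\|h_{ij}\|_{L^1}\big),\qquad i,j\in\mathcal N,$$

*has spectral radius below one. There are $\lambda_0,\mu_0>0$ such that the following holds for all $\lambda\ge\lambda_0$ and $0<\mu\le\mu_0$.*

*For any $T,\delta,d_0>0$ there are $k_*,\eta_0>0$ such that, if $\eta\le\eta_0$ and $W^\circ$ stays in $\mathcal W$ at distance at least $d_0$ from its boundary up to time $T/\eta$, then*

$$\mathbb P\Big(\sup_{0\le t\le T/\eta}|W(t)-W^\circ(t)|\le k_*\sqrt\eta\Big)\ge1-\delta.$$

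The spectral radius of $M$ is what we call the absolute loop gain. It is zero for every feedforward network, however large the weights. The feedback filters need not match the forward kernels or each other. The constants in Theorem 3 may depend on the network, the filters, the clock rates and the bounds on inputs and targets. The inputs need not be stationary or slowly varying.

## Discussion

We extended the real-time gradient theorem of the NLA to networks with fading memory. Plasticity remains a product of a postsynaptic error and a presynaptic trace, now evaluated at the present and at a few remembered moments. The construction draws on three lines of earlier work.

The first is energy-based learning. The mismatch Lagrangian and its real-time interpretation are due to Senn *et al.* (2024), and the stationarity argument in Theorem 1(i) goes back to Scellier & Bengio (2017). The exact error equation for neurons with memory is the classical adjoint equation, which Brandt *et al.* (2026) derive variationally. Tags provide a causal, local circuit that solves it in expectation.

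The second is Monte Carlo estimation. Sampling a Neumann series is the method of von Neumann and Ulam (Forsythe & Leibler, 1950), and Poisson sampling of exponential series is used for diffusions (Beskos *et al.*, 2006). Our compensated resets are a form of the randomized truncation of Tallec & Ollivier (2017b). Oktay *et al.* (2021) obtain unbiased gradients by sampling the linearized computation graph, and note that the variance can grow exponentially with depth. Other unbiased online methods compress the forward sensitivities (Tallec & Ollivier, 2017a; Mujika *et al.*, 2018). What we add is the local Lagrangian form, its sharp variance bound, the single-tag circuit, and the tolerance to slow feedback.

The third is the use of synaptic memory for delayed credit, in synaptic tagging (Frey & Morris, 1997), from which we borrow the word, and in eligibility traces (Bellec *et al.*, 2020). In Eq. 3, slow credit passes between two tags only if the presynaptic one came first, within a window shaped by the postsynaptic potential. This resembles spike-timing-dependent plasticity, but we do not claim a specific biological substrate.

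Several restrictions remain. Exactness holds in expectation, and the noise is measured against a worst-case gradient that the actual gradient may fall far below. Equation 8 is sharp for this rule; it is not a lower bound for all rules. Feedback connections must carry the forward weights and kernels, and neurons must keep their free voltages separate from the errors. In recurrent networks, the number of tags is bounded only on average. Learning the feedback pathway and treating spiking neurons are open problems.

## Methods

### Two facts about Poisson clocks

Let $\Pi_k$ be independent Poisson processes of rate $\lambda$. For square-integrable predictable integrands $f_k$ with values in a Euclidean space, the compensated integral below has mean zero and satisfies the isometry (Brémaud, 1981)

$$\mathbb E\,\Big|\sum_k\int f_k(b)\,\big(\lambda^{-1}\Pi_k(db)-db\big)\Big|^2=\lambda^{-1}\sum_k\int\mathbb E|f_k(b)|^2\,db. \tag{12}$$

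We also use the multivariate Mecke formula (Last & Penrose, 2017). The expected sum of a deterministic integrable function over $r$-tuples of distinct ticks, each taken from a specified clock, is $\lambda^r$ times its Lebesgue integral.

### The gradient of a network with memory

Regard Eq. 1 as an equation in the Banach space of bounded Borel functions with the supremum norm. It is $C^1$ in $(u,W)$ because $\rho''$ is bounded. Its linearization in $u$ is $(I-\mathcal K)R^{-1}$, where $\mathcal K$ is the integral operator with kernel $K$.

The operator $\mathcal G$ with kernel $G$ is bounded by Eq. 2. The identities $G=K+K*G=K+G*K$ then show that $I+\mathcal G$ inverts $I-\mathcal K$. By the implicit function theorem, $u$ is locally a $C^1$ function of $W$, and $\partial u/\partial W_{ij}$ is $R(I+\mathcal G)$ applied to the current $x_{ij}$ injected into neuron $i$.

Fix $t$ and measure past times by their age $a$. Define the linear map $(X_ay)_{ij}=y_i\,x_{ij}(t-a)$, which has norm at most $X$. For $a>b\ge0$ put

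$$\mathsf K(a,b)=K(t-b,t-a)^{\mathsf T},\qquad \mathsf G(a,b)=G(t-b,t-a)^{\mathsf T}.$$

Then $\mathsf G$ is the Volterra resolvent of $\mathsf K$, with $\|\mathsf G(a,b)\|\le g(a-b)$, and

$$-\frac{dC(t)}{dW}=X_0y_0+\int_0^\infty X_a\,y^*(a)\,da,\qquad y^*(a)=\mathsf G(a,0)y_0. \tag{13}$$

In particular, $|dC(t)/dW|\le(1+c)X|y_0|$.

### Proving Theorem 1 (rt-TEP)

**Stationarity.** Almost surely there are finitely many tags, so $v$ is a finite vector. With the recorded values fixed, $\hat x$ does not depend explicitly on $W$. Hence Eq. 4 reads $\dot W=-\eta\,\partial L/\partial W$. Along a differentiable branch with $\partial L/\partial v=0$, the total and partial derivatives in $W$ agree. For clamped outputs, the same argument applies to the unclamped variables. This proves (i).

**Weak nudging.** At $v=u$ all mismatch errors vanish, by Eq. 1. Order the variables by time. The Jacobian $\mathcal J=\partial\bar e/\partial v$ is then block triangular. At $v=u$ its diagonal blocks are restrictions of $I-AD(s)$ to assemblies. These are invertible, because $I-AD(s)$ is invertible and block diagonal over assemblies.

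The Hessian of $L$ at $v=u$, $\beta=0$ is therefore the positive definite matrix $\mathcal J^{\mathsf T}\mathcal J$, and the implicit function theorem gives the unique local branch. On it, $\mathcal J^{\mathsf T}\bar e/\beta$ equals $u_o^*(t)-v_o(t)$ in the present output coordinates and zero elsewhere. Letting $\beta\to0$ gives $v\to u$, $\hat x\to x$ and $\bar e/\beta\to z$, where $z$ is the unique solution of Eq. 5. Thus $\dot W/(\eta\beta)\to\Gamma$.

**The error field.** Let $\Pi_k$ be the ages of all past ticks of assembly $k$, erased or not, and let $P_k$ be the coordinate projection onto that assembly. Let $B$ be the age of the last reset. It is exponential with rate $\mu$ and independent of the $\Pi_k$. Define recursively

$$y(a)=\mathsf K(a,0)y_0+\lambda^{-1}\sum_k\sum_{b\in\Pi_k,\ b<a}\mathsf K(a,b)P_k\,y(b). \tag{14}$$

At the present time, Eq. 5 gives $z(t)=y_0$. At a tag of assembly $k$ with age $a<B$, it gives the error vector $\lambda^{-1}e^{\mu a}P_ky(a)$. This follows by induction on age: solving for the fast connections contributes the factor $R(t-a)^{\mathsf T}$, which commutes with $P_k$, and the exponentials in Eq. 3 telescope. With $\chi(a)=e^{\mu a}\mathbf 1_{a<B}$ we obtain

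$$\Gamma=X_0y_0+\lambda^{-1}\sum_k\sum_{a\in\Pi_k}\chi(a)\,X_aP_k\,y(a). \tag{15}$$

The field $y$ is independent of $B$ and predictable in the filtration ordered by age. If $\|\mathsf K\|\le k_0$ and there are $r$ ticks of age below $a$, then $|y(a)|\le k_0|y_0|(1+k_0/\lambda)^r$. Its second moment is therefore bounded on bounded intervals.

Write $d\mathsf M(b)=\sum_kP_k\big(\lambda^{-1}\Pi_k(db)-db\big)$. Equation 14 becomes

$$y(a)=\mathsf K(a,0)y_0+\int_0^a\mathsf K(a,b)y(b)\,db+\int_{(0,a)}\mathsf K(a,b)\,d\mathsf M(b)\,y(b).$$

We solve for the Lebesgue term with the resolvent. Fubini's theorem applies pathwise, since $\mathsf M$ has finite variation on bounded intervals. This gives

$$y(a)=y^*(a)+\int_{(0,a)}\mathsf G(a,b)\,d\mathsf M(b)\,y(b). \tag{16}$$

By Eq. 12 and $\sum_k|P_ky|^2=|y|^2$,

$$\mathbb E|y(a)|^2\le g(a)^2|y_0|^2+\lambda^{-1}\int_0^ag(a-b)^2\,\mathbb E|y(b)|^2\,db. \tag{17}$$

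Set

$$\sigma^2=\int_0^\infty e^{\mu a}g(a)^2\,da=\frac{c^2}{\theta(2-\mu\theta)}.$$

The condition on the clock rates says that $\mu\theta<2$ and $\sigma^2<\lambda$. Multiply Eq. 17 by $e^{\mu a}$, integrate over a bounded interval, rearrange, and let the interval grow. We find

$$\int_0^\infty e^{\mu a}\,\mathbb E|y(a)|^2\,da\le\frac{\lambda\sigma^2}{\lambda-\sigma^2}\,|y_0|^2. \tag{18}$$

**Mean and variance.** Split the sum in Eq. 15 into its Lebesgue and compensated parts, and insert Eq. 16 into the former. This yields

$$\Gamma=X_0y_0+\int_0^\infty\chi(a)X_ay^*(a)\,da+\int_0^\infty\Phi(b)\,d\mathsf M(b)\,y(b), \tag{19}$$

$$\Phi(b)=\chi(b)X_b+\int_b^\infty\chi(a)X_a\mathsf G(a,b)\,da.$$

Given $B$, the map $\Phi$ is deterministic, bounded and supported on $[0,B]$. The last term of Eq. 19 thus has conditional mean zero. The middle term is a function of $B$, so the variances of the two terms add.

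Let $Z=\int_0^\infty\chi(a)g(a)\,da$. Since $\mathbb E\chi(a)=1$ and $\operatorname{Cov}(\chi(a),\chi(b))=e^{\mu\min(a,b)}-1$, integration gives

$$\mathbb EZ=c,\qquad \operatorname{Var}Z=\frac{c^2\mu\theta}{2-\mu\theta}.$$

These covariances are nonnegative, and $|X_ay^*(a)|\le X|y_0|\,g(a)$. The middle term therefore has variance at most $X^2|y_0|^2\operatorname{Var}Z$.

For the last term, note that

$$\|\Phi(b)\|\le X\chi(b)\Big(1+\int_0^{(B-b)_+}e^{\mu s}g(s)\,ds\Big).$$

Given $B>b$, the variable $B-b$ has the law of $B$. Hence $\mathbb E\|\Phi(b)\|^2\le X^2e^{\mu b}\,\mathbb E(1+Z)^2$. Using Eqs 12 and 18, we conclude that

$$\mathbb E|\Gamma-\mathbb E\Gamma|^2\le X^2|y_0|^2\Big[\operatorname{Var}Z+\frac{\sigma^2}{\lambda-\sigma^2}\big((1+c)^2+\operatorname{Var}Z\big)\Big].$$

In particular, all terms of Eq. 19 are integrable. Taking their expectation and comparing with Eq. 13 proves Eq. 7. Inserting $\sigma^2$ and $\operatorname{Var}Z$ proves Eq. 8.

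**Sharpness.** Take one linear neuron with a constant nonzero input and $e^*(t)\ne0$. Give it a self-connection with weight $c/(1+c)$, with $\alpha=0$, and with $h(s)=e^{-s/\tau}/\tau$ for $\tau=\theta/(1+c)$. Then $\mathsf G(a,b)=g(a-b)$ and $X_a=X_0$, with $|X_0y|=X|y|$. Equation 17 and the estimates after it are all equalities.

The integral $V$ on the left of Eq. 18 then satisfies $V=\sigma^2y_0^2+\sigma^2V/\lambda$, where $\sigma^2=\infty$ if $\mu\theta\ge2$. If $\sigma^2\ge\lambda$, this forces $V=\infty$. Equations 12 and 19 then give $\mathbb E|\Gamma|^2=\infty$. ∎

### Proving Theorem 2 (single-tag error propagation)

Let $\mathcal H_k(ds)=A_k\delta_0(ds)+H_k(s)\,ds$, and let $D_k$ be the block of $D$ in layer $k$. Differentiating Eq. 1 layer by layer gives

$$-\frac{dC(t)}{dW_l}=\int X_{a_l}\,D_l(t-a_l)\mathcal H_l(ds_l)^{\mathsf T}\cdots D_{n-1}(t-a_{n-1})\mathcal H_{n-1}(ds_{n-1})^{\mathsf T}\,e^*(t), \tag{20}$$

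where $a_k=s_k+\dots+s_{n-1}$. Split the domain into the point where all lags $s_k$ vanish, and the sets $\Omega_f$, $l\le f<n$, on which $f$ is the largest index with $s_f>0$.

**The law of the ages.** For any $t_0<t$, the position $F(t_0)$ is uniform and independent of the later steps. Thus $F(t)$ is uniform and independent of the steps in $(t_0,t]$. Since $t_0$ is arbitrary, it is independent of all past steps.

Read the unit steps backwards from $t$. The latest has an exponential age of rate $\lambda$. Because $J$ is geometric, the successive gaps between steps are independent of this age and of each other, with law

$$p\,\delta_0(ds)+(1-p)\lambda e^{-\lambda s}\,ds. \tag{21}$$

Given $F=f$, the latest $f$ steps are those that tagged layers $f,f-1,\dots,1$. The lags $s_k=a_k-a_{k+1}$ are therefore independent. They vanish for $k>f$, are exponential for $k=f$, and have the law in Eq. 21 for $k<f$.

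**The mean.** Fix $F=f\ge l$. For $k<f$, the matrix $(W_{ij}k_{ij})$ from layer $k$ is the density of $\mathcal H_k$ with respect to Eq. 21. (If $p=0$, then $A_k=0$ and no atom is needed.) For $k=f$, it is $n$ times the density of $H_f(s)\,ds$ with respect to the exponential law. For $k>f$, it equals $A_k$.

Since $\mathbb P(F=f)=1/n$, the expectation $\mathbb E[\Gamma^{(l)}\mathbf 1_{F=f}]$ is the integral in Eq. 20 over $\Omega_f$. The event $F<l$ has probability $l/n$, which $\nu_l$ cancels, and it supplies the term with all lags zero. Summing these contributions proves the first claim.

**The second moment.** Put $b=b_0+b_1$. The expected squared operator norm of a gain matrix is at most $b_0^2$ for $k>f$ and at most $n^2b_1^2$ for $k=f$. For $k<f$ it is at most $b_0^2/p+b_1^2/(1-p)=b^2$, with the first term omitted if $p=0$. By independence of the lags,

$$\mathbb E|\Gamma^{(l)}|^2\le X^2|e^*|^2\Big[\frac nl\,b_0^{2(n-l)}+n\,b_1^2\sum_{f=l}^{n-1}b_0^{2(n-1-f)}\,b^{2(f-l)}\Big].$$

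Now use $n/l\le n$ and $b_1^2\le b^2-b_0^2$. The sum telescopes, and the bracket is at most $n\,b^{2(n-l)}$. ∎

### Proving Theorem 3 (real-time learning with slow feedback)

We expand the update over paths, show that its bias does not accumulate, and bound its fluctuations. The notation $\lesssim$ hides constants independent of $\eta\le1$, of time, of the path and of the weight histories.

**Choice of clocks.** Let $f_{ij}(s)=e^{2\mu s}|h_{ij}(s)|$ and

$$M'_{ij}=w_{ij}|\alpha_{ij}|+w_{ij}\,\gamma_{ij}\Big(\int e^{\mu q}\phi_{ij}(dq)\Big)\Big(\|f_{ij}\|_{L^1}+\lambda^{-1/2}\|f_{ij}\|_{L^2}\Big). \tag{22}$$

By dominated convergence, $M'\to M$ as $\mu\to0$ and $\lambda\to\infty$. We choose $\mu_0,\lambda_0$ so that $M'$ has spectral radius below one throughout the stated range.

A *path* $\mathcal P$ is a sequence $i_0\in\mathcal O,\ i_1,\dots,i_n\in\mathcal N$, with $n\ge0$ and each step labelled fast or slow. Its weight $m_{\mathcal P}$ is the product, over the steps, of the first or second summand of $M'_{i_{k-1}i_k}$, according to the label. The powers of $M'$ decay geometrically, so

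$$\sum_{\mathcal P}(n+1)^2\,m_{\mathcal P}<\infty. \tag{23}$$

**Dependence on the weight history.** The positive vector $\omega=(I-M')^{-1}\mathbf 1$ satisfies $M'\omega\le\zeta\omega$ for some $\zeta<1$. For any Borel history $V(\cdot)$ with values in $\mathcal W$, Eq. 1 is therefore a contraction in the norm $\sup_{i,s}|u_i(s)|/\omega_i$. It has a unique bounded solution, which is causal and bounded uniformly in $V$.

For two histories, define

$$d_t(V,V')=\sup_{s\le t}e^{-\mu(t-s)}|V(s)-V'(s)|.$$

Let $U=\sup_{i,\,s\le t}e^{-\mu(t-s)}|u_i(s)-u_i'(s)|/\omega_i$. Subtract the two copies of Eq. 1 and use $w_{ij}(|\alpha_{ij}|+\int e^{\mu s}|h_{ij}|)\le M'_{ij}$. This gives $(1-\zeta)U\lesssim d_t(V,V')$. Consequently,

$$|u(s)-u'(s)|+|x(s)-x'(s)|\lesssim e^{\mu(t-s)}\,d_t(V,V')\qquad(s\le t). \tag{24}$$

**Path expansion.** Let $\Gamma_t[V]$ be the update at time $t$ under the history $V$. We unroll Eq. 11, expanding the fast loops in their convergent Neumann series. Each slow step $k$ has a feedback delay $q_k$. For fast steps set $q_k=0$, and let $Q=\sum_kq_k$.

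The target error is emitted at $s_0=t-Q$. A fast step has $s_k=s_{k-1}$. For a slow step, $s_k<s_{k-1}$ is a tick of the clock of neuron $i_k$. The path contributes to entry $(i_n,j)$ the term

$$\mathbf 1_{\{\text{no reset in }(s_n,t]\}}\;e^*_{i_0}(s_0)\;x_{i_nj}(s_n)\prod_{k=1}^nV_{i_{k-1}i_k}(t_k)\,\kappa_{i_{k-1}i_k}(s_{k-1}-s_k)\,\rho'(u_{i_k}(s_k)), \tag{25}$$

where $t_k=s_0+q_1+\dots+q_k$. This term is summed over the ticks, and each delay is integrated against its measure $\gamma\phi(dq_k)$.

To bound these sums, let $f\ge0$, let $Y$ be predictable in forward time, and put

$$Y'(s)=\lambda^{-1}\sum_{\text{ticks }s'<s}f(s-s')\,Y(s').$$

Then $Y'$ is again predictable. Split it into its Lebesgue and compensated parts. Minkowski's inequality and Eq. 12 give

$$\sup_s\|Y'(s)\|_{L^2(\mathbb P)}\le\big(\|f\|_{L^1}+\lambda^{-1/2}\|f\|_{L^2}\big)\,\sup_s\|Y(s)\|_{L^2(\mathbb P)}. \tag{26}$$

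In Eq. 25, $2n+2$ factors depend on $V$, and all are evaluated at times in $[s_n,t]$. By Eq. 24, replacing $V$ by $V'$ changes each of them by $\lesssim e^{\mu(t-s_n)}d_t(V,V')$. The age $t-s_n$ is the sum of all delays and lags along the path.

Hence both the term and its Lipschitz constant with respect to $d_t$ are bounded by a constant times $(n+1)$ times a product over the steps. The factor is $w|\alpha|$ for a fast step and $w\,e^{\mu q_k}\lambda^{-1}f(s_{k-1}-s_k)$ for a slow step. Let $\Lambda_t$ be this majorant, summed over ticks, delays and paths. It does not depend on the histories. For fixed delays, apply Eq. 26 successively from the oldest tick, and then use Minkowski's inequality and Eq. 23. We obtain

$$|\Gamma_t[V]|\le\Lambda_t,\qquad |\Gamma_t[V]-\Gamma_t[V']|\le\Lambda_t\,d_t(V,V'),\qquad \sup_t\mathbb E\Lambda_t^2<\infty. \tag{27}$$

**The bias does not accumulate.** For constant weights $W$, differentiate Eq. 1 and expand the Neumann series. This gives

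$$-\nabla C(t;W)=\sum_{\mathcal P}\Psi_{\mathcal P}(t;W).$$

Here $\Psi_{\mathcal P}$ is obtained from Eq. 25 by setting $s_0=t$, dropping the indicator, replacing $\kappa$ by $h$ on slow steps, and integrating over their lags. It satisfies $|\Psi_{\mathcal P}|\lesssim m_{\mathcal P}$. By Eq. 24, its Lipschitz constant in $W$ is $\lesssim(n+1)m_{\mathcal P}$. In particular, $|\dot W^\circ|\lesssim\eta$.

Now take the expectation of Eq. 25 for constant weights. The Mecke formula turns the tick sums into integrals and cancels the powers of $\lambda$. The probability of no reset is $e^{-\mu Q}e^{-\mu(s_0-s_n)}$. Its second factor cancels the exponentials in the $\kappa$'s. Its first factor turns each $\gamma\phi(dq)$ into $\gamma e^{-\mu q}\phi(dq)$, which is a probability measure by the choice of $\gamma$. Therefore

$$\mathbb E\,\Gamma_t[W]=\sum_{\mathcal P}\mathbb E_Q\,\Psi_{\mathcal P}(t-Q;W), \tag{28}$$

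where $Q$ is a sum of at most $n$ delays with these laws, so that $\mathbb E_QQ\lesssim n$.

Extend $W^\circ$ by $W_0$ to negative times. Replacing $W^\circ(s)$ by $W^\circ(s-Q)$ in $\Psi_{\mathcal P}(s-Q;W^\circ(s))$ changes it by $\lesssim(n+1)m_{\mathcal P}\,\eta Q$. After this replacement, the delay is a pure time shift. It changes the integral over $[0,t]$ only by boundary terms of size $\lesssim m_{\mathcal P}Q$. Averaging over $Q$ and using Eq. 23,

$$\sup_{0\le t\le T/\eta}\Big|\int_0^t\Big(\mathbb E\,\Gamma_s[W^\circ(s)]+\nabla C(s;W^\circ(s))\Big)ds\Big|\lesssim1. \tag{29}$$

Here and below, $\Gamma_s[W^\circ(s)]$ refers to the constant history with value $W^\circ(s)$.

**The fluctuations.** Let

$$\xi(t)=\Gamma_t[W^\circ(t)]-\mathbb E\,\Gamma_t[W^\circ(t)]$$

for $t\le T/\eta$, and let $\xi(t)=0$ afterwards. Let $\mathcal F_s$ be generated by all clocks up to time $s$. For $s<t$, let $\mathcal R$ be the event that a reset occurs in $(s,t]$.

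By Eq. 25, $\xi(t)\mathbf 1_{\mathcal R}$ is independent of $\mathcal F_s$. Since $\xi(t)$ is centred, $\mathbb E[\xi(t)\mid\mathcal F_s]$ is thus the centred version of $\mathbb E[\xi(t)\mathbf 1_{\mathcal R^c}\mid\mathcal F_s]$. Conditional Cauchy–Schwarz and Eq. 27 give

$$\mathbb E\,\big|\mathbb E[\xi(t)\mid\mathcal F_s]\big|^2\lesssim e^{-\mu(t-s)}. \tag{30}$$

Put $I(t)=\int_0^t\xi(s)\,ds$ and $r=\lceil T/\eta\rceil$. By Eq. 30 the correlations of $\xi$ decay exponentially, so $\mathbb E|I(r)|^2\lesssim r$.

To bound the supremum we use the martingale approximation of Gordin (1969). For integers $0\le k\le r$, the martingale $N_k=\mathbb E[I(r)\mid\mathcal F_k]$ satisfies $\mathbb E|N_k-I(k)|^2\lesssim1$, again by Eq. 30. Doob's inequality then yields

$$\mathbb E\sup_{t\le r}|I(t)|^2\lesssim\mathbb E\max_k|N_k|^2+\sum_k\mathbb E|N_k-I(k)|^2+\int_0^r\mathbb E|\xi(s)|^2\,ds\lesssim\frac1\eta. \tag{31}$$

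**Closing the loop.** Extend $\Gamma_t[\cdot]$ to all histories by first clipping them to $\mathcal W$. This preserves Eq. 27. Since $\Lambda$ is almost surely locally integrable, Picard iteration gives a unique solution of $\dot W=\eta\,\Gamma_t[W]$.

Let $\Delta(t)=\sup_{s\le t}|W(s)-W^\circ(s)|$. Because $|\dot W^\circ|\lesssim\eta$, there is a constant $k_1$ with $d_s(W,W^\circ(s))\le\Delta(s)+k_1\eta$. Subtract the equations for $W$ and $W^\circ$ and use Eqs 27 and 29. After enlarging $k_1$,

$$\Delta(t)\le\eta\sup|I|+k_1\eta+\eta\int_0^t\Lambda_s\big(\Delta(s)+k_1\eta\big)\,ds.$$

Gronwall's inequality gives

$$\Delta(T/\eta)\le\big(\eta\sup|I|+2k_1\eta\big)\exp\Big(\eta\int_0^{T/\eta}\Lambda_s\,ds\Big).$$

By Eq. 31, the first factor has second moment $\lesssim\eta$. By Eq. 27, the exponent has expectation $\lesssim1$. Apply Markov's inequality to each with failure probability $\delta/2$. This gives $\Delta(T/\eta)\le k_*\sqrt\eta$ with probability at least $1-\delta$.

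Finally, choose $\eta_0\le1$ with $k_*\sqrt{\eta_0}<d_0$. On this event the clipping is never active, so $W$ solves the original equations. ∎
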